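# How many moments does the detection of a high-dimensional signal need?

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* 62G10, 62G20, 62B15.

*Key words:* minimax hypothesis testing, adaptive detection, asymptotic sufficiency, power sums, weighted polynomials.

**Abstract**

A vector $x=v+\xi\in R^n$ is observed, where $\xi$ is standard Gaussian, and the hypothesis $v=0$ is tested. We study arbitrary tests that depend only on the power sums $\sum_i x_i^j$, $j\le D$. Put $\gamma_n=\sqrt D-\sqrt{(\log n)/2}$.

If $\gamma_n\to\infty$, such tests attain the minimax second kind error up to $o(1)$, uniformly over all alternatives invariant under permutations and sign changes. This covers all of Ingster's adaptive multichannel and ball problems.

The condition is also necessary. In the infinitely divisible case of the multichannel problem, moment tests are asymptotically minimax at every level if and only if $\gamma_n\to\infty$. In the same case they are asymptotically powerless if and only if $\limsup\gamma_n\le0$.

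For $D\sim d\log n$, $0<d<1/2$, and multichannel signals of level $b\sim B\sqrt{\log n}$, $B>0$, we find the detection boundary of moment tests. It has three pieces, and on the first two we obtain sharp asymptotics of the error.

## 1 Statement of the problem

Suppose that we observe $x=v+\xi\in R^n$ with standard Gaussian noise $\xi$, and wish to test $v=0$ against $v\in V$. Write $P_v,E_v$ for the law of $x$ and its expectation. The minimax second kind error at level $\alpha\in(0,1)$ is
$$\beta_n(\alpha,V)=\inf_{\psi:\,E_0\psi\le\alpha}\ \sup_{v\in V}E_v(1-\psi).$$

Call $V$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Ingster [6, 7, 8] studied two families of symmetric sets.

* In the *multichannel problem* (MCP), $V=V_n(b,k)$ consists of the vectors with $k$ coordinates equal to $\pm b$ and the others zero.
* In the *ball problem* (BP), $V$ is an $l_q$-ball from which an $l_p$-ball has been removed.

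His adaptive problems correspond to unions of such sets, which are again symmetric.

In [8], a test based on $\|x\|_2$ handles small levels $b$, and one based on $\|x\|_\infty$ handles large levels. The levels in between require a growing family of further statistics. We ask whether the norms $\|x\|_2,\|x\|_4,\dots$ can do all of this work, and how many of them are needed.

Put
$$S_D(x)=\Big(\sum_i x_i,\ \sum_i x_i^2,\ \dots,\ \sum_i x_i^D\Big),\qquad D=D_n .$$
This vector determines every permutation-invariant polynomial of degree at most $D$. A *moment test* is any measurable function of $S_D$ with values in $[0,1]$. Let $\beta_{n,D}(\alpha,V)$ be the minimax error when only moment tests are allowed.

A formula of [8] suggests the answer. With $h=k/n$ and $b\to\infty$, the signal strength in MCP is
$$u_n^2\sim\tfrac12nh^2e^{b^2}\,\Phi(T_n-2b).\tag{1.1}$$
The last factor comes from truncating the observations at a level $T_n$. It begins to matter at $b\approx b_n^*=\sqrt{(\log n)/2}$, where $T_n\approx2b_n^*$; this is the point at which the semi-logarithmic scale of [8] turns from linear to logarithmic. Truncating the series $\cosh b^2=\sum_jb^{4j}/(2j)!$ at $2j\le D$ produces a factor of the same form, $\Phi(2\sqrt D-2b)$. One may therefore guess that the sample carries the same information as its first $(b_n^*)^2$ moments. We show that this is correct to first order, and that the exact answer depends on
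$$\gamma_n=\sqrt{D}-b_n^* .$$

Section 2 recalls earlier work and Section 3 states the results. Lower bounds are proved in Section 4 and upper bounds in Section 5. The proofs of the technical lemmas are collected in the Appendix.

We write $\phi,\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Distances between laws are in total variation unless stated otherwise. The letter $C$ denotes positive constants that do not depend on $n$. Finally, $t=t_n$ is the root of $n\phi(t)=t$, so that $t=2b_n^*+o(1)$.

## 2 Previous results

### 2.1 Unrestricted tests

In MCP put
$$r(x)=h\,(e^{-b^2/2}\cosh bx-1),\tag{2.1}$$
and let $T_n>0$ solve $r(T_n)=1$. If $T_n/b\to\tau\ge2$, then $\beta_n=\Phi(z_\alpha-u_n)+o(1)$ [6, 7]. The *infinitely divisible case* is
$$T_n/b\to\tau\in(1,2),\qquad n\Phi(-T_n)\ \text{ has a finite positive limit}.\tag{2.2}$$
Here $\beta_n$ has a nontrivial limit, described by a non-Gaussian infinitely divisible law.

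For $b\sim B\sqrt{\log n}$ and $k=n^{\kappa+o(1)}$, the critical value of $\kappa$ is
$$(1-B^2)/2\quad(B\le1/\sqrt2),\qquad(\sqrt2-B)_+^2/2\quad(B\ge1/\sqrt2).\tag{2.3}$$
Higher criticism attains this boundary without knowledge of $(b,k)$ [3]. Sharp adaptive asymptotics for MCP and BP are given in [8, Theorems 3.1–3.4].

### 2.2 Norms and moments

Tests that combine several power sums are used in practice [13]. Kock and Preinerstorfer [10] raise the question of how many norms, and which, should be combined. They characterize the consistency of each $p$-norm test and construct a test that is consistent whenever one of these is. Their results concern consistency rather than the value of the error.

The closest lower bound that we know for arbitrary functions of $S_D$ is due to Hsieh, Kane, Kothari, Li, Mohanty and Tiegel [5]. It applies to noisy versions of general alternatives with small low-degree advantage. It requires $D=O(\log n/\log\log n)$, and the authors point to degrees of order $\log n$ as a barrier for their method. Basse-O'Connor and Kramer-Bang [1] bound the error of the normal approximation for Hermite moments in convex distance; their bounds are exponential in $D$. We know of no earlier result on the asymptotic sufficiency of $S_D$ in these problems.

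### 2.3 Permutation mixtures

We use the following consequence of a theorem of Han and Niles-Weed [4].

**Lemma 2.1.** *Let $\bar\mu$ be the average of probability measures $\mu^1,\dots,\mu^n$, and suppose that $\Delta=n^{-1}\sum_i\chi^2(\mu^i\|\bar\mu)<1$. Then the $\chi^2$-divergence of the average of all permuted products $\bigotimes_i\mu^{\pi(i)}$ from $\bar\mu^{\otimes n}$ is at most $\Delta/(1-\Delta)$.*

Indeed, by [4, Section 1.2], one plus this divergence is at most $\prod_{i\ge2}(1-\lambda_i)^{-1}$. Here $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ are the eigenvalues of the matrix $n^{-1}\int d\mu^id\mu^j/d\bar\mu$, whose trace is $1+\Delta$.

## 3 Main results

### 3.1 The case of many moments

Let $\bar P_v$ be the average of $P_{v'}$ over all signed permutations $v'$ of $v$, and let $\bar E_v$ be its expectation.

**Theorem 3.1.** *Let $\gamma_n\to+\infty$. There is a sequence $\varepsilon_n\to0$ with the following property. For every test $\psi$ there is a test $\tilde\psi$, depending only on the norms $\|x\|_{2j}$, $2j\le D$, such that*
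$$E_0\tilde\psi\le E_0\psi+\varepsilon_n,\qquad E_v\tilde\psi\ge\bar E_v\psi-\varepsilon_n\quad\text{for all }v\in R^n .$$

Multiplying $\tilde\psi$ by $\alpha/(\alpha+\varepsilon_n)$ gives the following.

**Corollary 3.1.** *If $\gamma_n\to+\infty$, then for each $\alpha\in(0,1)$*
$$\sup_{V\ \mathrm{symmetric}}\big(\beta_{n,D}(\alpha,V)-\beta_n(\alpha,V)\big)\to0 .$$

In particular, when $\gamma_n\to\infty$, all the sharp adaptive asymptotics of [8] are attained by tests based on even norms of order at most $D$. Every symmetric test, higher criticism included, is then asymptotically dominated by such a test, uniformly in $v$.

### 3.2 The critical window

**Theorem 3.2.** *Let $V=V_n(b,k)$ satisfy (2.2).*

1. *$\beta_{n,D}(\alpha,V)-\beta_n(\alpha,V)\to0$ for every $\alpha\in(0,1)$ if and only if $\gamma_n\to+\infty$.*
2. *$\beta_{n,D}(\alpha,V)\to1-\alpha$ for every $\alpha\in(0,1)$ if and only if $\limsup\gamma_n\le0$.*

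Thus the condition of Theorem 3.1 cannot be weakened. In terms of $D$, the moments are asymptotically sufficient exactly when
$$\frac{D-\frac12\log n}{\sqrt{\log n}}\to+\infty .$$
With $D=\lfloor\frac12\log n\rfloor$ they are useless in the case (2.2).

**Remark 3.1.** If $\gamma_n$ has a finite positive limit, Theorem 3.2 says that part of the information, but not all, is lost. We do not compute the limit of $\beta_{n,D}$ in this case. Also, the test $\tilde\psi$ involves a conditional expectation, and we make no claim about the cost of evaluating it.

### 3.3 The case of few moments

For $0<d<1/2$ let $B_d>\sqrt d$ be the root of $d\log(eB^2/d)+d^2/B^2=1$, and put $x_d=B_d+d/B_d$.

**Theorem 3.3.** *Let $D/\log n\to d\in(0,1/2)$, $b/\sqrt{\log n}\to B\in(0,\infty)$ and $V=V_n(b,k)$.*

1. *If $B<B_d$, then for any sequence $k$*
$$\beta_{n,D}(\alpha,V)=\Phi(z_\alpha-u_{n,D})+o(1),\qquad u_{n,D}^2=\frac{k^2}{n}\sum_{1\le j\le D/2}\frac{b^{4j}}{(2j)!}.$$
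2. *Let $B\ge B_d$ and $k=n^{\kappa+o(1)}$. Then $\beta_{n,D}(\alpha,V)\to1-\alpha$ if $B+\sqrt{2\kappa}<x_d$, and $\beta_{n,D}(\alpha,V)\to0$ if $B+\sqrt{2\kappa}>x_d$.*

The critical exponent for moment tests is therefore
$$\kappa_d(B)=\begin{cases}(1-B^2)/2,&B\le\sqrt d,\\ \frac12-\frac d2\log(eB^2/d),&\sqrt d\le B\le B_d,\\ (x_d-B)_+^2/2,&B\ge B_d.\end{cases}$$
As $d\uparrow1/2$, the middle piece disappears and this curve tends to (2.3). For $b=\sqrt D+O(1)$ one has $u_{n,D}^2\sim\frac12nh^2e^{b^2}\Phi(2\sqrt D-2b)$, which is (1.1) with $2\sqrt D$ in place of $T_n$.

## 4 Lower bounds

### 4.1 Gaussian approximation for a truncated sample

For $c\ge1$ put $D_c=(D-c^2/4)_+$, and let $y_n=(D_t+t^{2/3})/t$. Since
$$D-t^2/4=(\gamma_n+o(1))(\sqrt D+t/2),\tag{4.1}$$
$y_n$ is bounded if $\gamma_n$ is bounded above, and $y_n\to0$ if $\limsup\gamma_n\le0$.

**Lemma 4.1.** *Let $c\ge1$, $0<\eta\le1$, and let $P$ be a real polynomial of degree at most $D$. If $x=c\cosh w$ with $w$ complex and $|w|\le\eta$, then, with an absolute constant $C$,*
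$$|P(x)e^{-x^2/4}|\le\frac{C}{\eta\sqrt c}\exp\big(2D_c\eta+Cc^2\eta^3\big)\Big(\int_{-c}^cP^2\phi\Big)^{1/2}.$$

Put $c_0=\sqrt{\log t}$. Let $X=(X_1,\dots,X_D)$ be a basis of the polynomials of degree at most $D$ that satisfy $\int_{-c_0}^{c_0}P\phi=0$. The statistics $\sum_iX(x_i)$ and $S_D$ determine each other. Put
$$\Sigma_c=n\int_{-c}^cXX^T\phi,\qquad\|z\|_c^2=z^T\Sigma_c^{-1}z .$$
A shift by $z$ moves $N(0,\Sigma_c)$ by at most $\|z\|_c$. Lemma 4.1 with $\eta=1/(D_c+c^{2/3})$ gives
$$\|X(x)\|_c^2\le C\,\frac{(D_c+c^{2/3})^2}{c\,n\phi(x)}\qquad\text{for }\ c\le|x|\le c\cosh\eta .\tag{4.2}$$

**Proposition 4.1.** *Let $D\to\infty$ with $\gamma_n$ bounded above. Let $a=t-K/t$ with $|K|\le\log t$. Take $n'=n+o(\sqrt n)$ independent standard normal variables, each conditioned to lie in $[-a,a]$. Let $G$ be a bounded function that vanishes outside $\{c_0<|x|\le a\}$ and has $n\int G^2\phi\le1$.*

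*Let $(U,Y)$ be the sum of $Z=(X,G)$ over this sample. Let $(U',Y')$ be Gaussian with mean $n\int_{-a}^aZ\phi$ and covariance $n\int_{-a}^aZZ^T\phi$. Then, uniformly over measurable complex $F$ with $|F|\le1$,*
$$\big|EF(U)e^{iY}-EF(U')e^{iY'}\big|\le Cy_n^3\,(e^{-K/5}+e^{-K/2})+C\sup|G|+o(1),$$
*where $C$ is absolute.*

For $G=0$ this bounds the distance between the laws of $U$ and $U'$. Both statements are proved in Section 6.

### 4.2 Lower bounds of Theorem 3.2

**Preliminaries.** Put $\vartheta=1/\tau\in(1/2,1)$ and $s=t(t-|x|)$. By (2.2), $t(T_n-t)$ converges, $b/t\to\vartheta$, and $h=n^{-\vartheta(2-\vartheta)+o(1)}$. Hence $k\to\infty$ and $nh^2\to0$. For all $x$,
$$0\le r+h\le Ce^{-bs/t},\qquad n\phi(x)\le te^s .\tag{4.3}$$
Moreover $r\to\varrho e^{-\vartheta s}$ and $n\phi/t\to e^s$ locally uniformly in $s$, for some $\varrho>0$. Since $\vartheta<1<2\vartheta$, it follows that for fixed $K>0$ and $a=t-K/t$
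$$n\int\frac{r^2\phi}{1+r}=O(1),\qquad n\int_{-a}^ar^2\phi\le Ce^{-(2\vartheta-1)K}+o(1).\tag{4.4}$$

Let $Q$ be the product measure with marginal density $(1+r)\phi$, and let $L=dQ/dP_0$. For the uniform mixture over $V$, the quantity in Lemma 2.1 is
$$\Delta=\frac{1-h}{h}\int\frac{r^2\phi}{1+r}=O(1/k).$$
So this mixture is within $o(1)$ of $Q$. The set $V$ is one orbit of a finite group that preserves $P_0$. Therefore, up to $o(1)$, $\beta_n$ equals the Neyman–Pearson error for $P_0$ against $Q$, and $\beta_{n,D}$ is at least the corresponding error for tests based on $S_D$.

Since $\beta_{n,D}$ decreases in $D$, we may assume $D\ge t^2/4$ in both arguments below.

**Moment tests are powerless if $\limsup\gamma_n\le0$.** Here $y_n\to0$. Fix $K>0$, put $a=t-K/t$, and condition on the observations outside $[-a,a]$. By (4.3), under both $P_0$ and $Q$ there are $O_P(1)$ of them, and they satisfy $|x_i|=a+O_P(1/t)$. By (4.2), their contribution to $\sum_iX(x_i)$ has $\|\cdot\|_a$-norm $O_P(y_n)$.

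Under $Q$ the remaining observations are independent, with density proportional to $(1+r)\phi$ on $[-a,a]$. By (4.4) and tensorization of the Hellinger distance, replacing $(1+r)\phi$ by $\phi$ changes their joint law by at most $Ce^{-(\vartheta-1/2)K}+o(1)$.

Proposition 4.1 with $G=0$ now shows that, under both $P_0$ and $Q$, the law of $\sum_iX(x_i)$ is within $Ce^{-(\vartheta-1/2)K}+o(1)$ of the law of $U'$. Letting $K\to\infty$ proves that $\beta_{n,D}\to1-\alpha$.

**There is a loss unless $\gamma_n\to\infty$.** Suppose that, along a subsequence, $\gamma_n$ is bounded above and $\beta_{n,D}-\beta_n\to0$ for every $\alpha$. We derive a contradiction in three steps.

*Step 1: $\log L$ is asymptotically a function of $S_D$.* Put $L_D=E_0(L\mid S_D)$. For a likelihood ratio $L$ with Neyman–Pearson error $\beta(\alpha)$,
$$E_0\min(L,\lambda)=\inf_\alpha(\beta(\alpha)+\lambda\alpha).$$
Using Jensen's inequality, monotonicity in $\alpha$ and a finite grid of levels, we get $E_0\min(L_D,\lambda)-E_0\min(L,\lambda)\to0$ for every $\lambda>0$.

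Since $\sqrt L=\frac14\int_0^\infty\min(L,\lambda)\lambda^{-3/2}d\lambda$, dominated convergence gives
$$E_0\frac{(\sqrt L-\sqrt{L_D})^2}{\sqrt{L_D}}=2\big(E_0\sqrt{L_D}-E_0\sqrt L\big)\to0 .$$
Also $E_0L_D=1$, and $E_0L^{-1}=\big(1+\int r^2\phi/(1+r)\big)^n=O(1)$. Hence $\log L-\log L_D\to0$ in $P_0$-probability.

*Step 2: $W=\log(1+r)$ is then close to a polynomial.* Fix $K>0$, put $a=t-K/t$, and define
$$G=\sigma_{n,K}^{-1}W\,1_{\{c_0<|x|\le a\}},\qquad\sigma_{n,K}^2=n\int_{c_0<|x|\le a}W^2\phi .$$
As $n\to\infty$, $\sigma_{n,K}^2\to2\int_K^\infty\log^2(1+\varrho e^{-\vartheta s})e^sds$. As $K\to\infty$, this limit is equivalent to $2\varrho^2e^{-(2\vartheta-1)K}/(2\vartheta-1)$. Thus $\limsup_n\sup|G|\le Ce^{-K/2}$.

On $[-c_0,c_0]$ we have $|W|\le2h$. So the observations in this interval contribute a constant plus $o_P(1)$ to $\log L=\sum_iW(x_i)$.

Let $\mathcal N$ denote the observations outside $[-a,a]$, and let $(U,Y)$ be the sum of $(X,G)$ over the others. By Step 1, $Y-f(U,\mathcal N)\to0$ in probability for some measurable functions $f=f_n$. Apply Proposition 4.1, conditionally on $\mathcal N$, with $F=e^{-if(\cdot,\mathcal N)}$. Since $|EF(U')e^{iY'}|\le\exp(-\frac12\mathrm{Var}(Y'\mid U'))$, we obtain
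$$1\le e^{-\delta_{n,K}/2}+Ce^{-K/5}+o(1),\qquad\delta_{n,K}=\min_{\deg P\le D}n\int_{-a}^a(G-P)^2\phi .$$
Consequently $\lim_{K\to\infty}\limsup_n\delta_{n,K}=0$.

*Step 3: this is impossible.* Take $K_j\to\infty$, then $n_j\to\infty$ sufficiently fast, and let $P_j$ be the minimizing polynomials. Consider the entire functions
$$f_j(z)=(2n/a)^{1/2}P_j(x)\,\phi(x)^{1/2},\qquad x=a-z/a .$$
By Step 2 and the limits stated after (4.3), they converge in $L^2_{\rm loc}(0,\infty)$ to $\sqrt{2\vartheta-1}\,e^{-(\vartheta-1/2)z}$.

On the other hand, $n\int_{-a}^aP_j^2\phi\le2$ and $D_a\le Ca$ for large $j$. Apply Lemma 4.1 with $\eta=2\sqrt{1+|z|}/a$. On every compact subset of the complex plane, and for large $j$, it gives
$$|f_j(z)|\le C\exp\big(C\sqrt{1+|z|}\big),$$
with $C$ independent of the compact set. By Montel's theorem and the identity theorem, the exponential limit obeys this bound in the whole plane. That fails as $z\to-\infty$. $\square$

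### 4.3 Lower bounds of Theorem 3.3

Let $H_j$ be the Hermite polynomials orthonormal with respect to $\phi$, and let $H=(H_0,\dots,H_D)$. Define $\Lambda$ on $[0,\infty)$ by
$$\Lambda(x)=\frac{x^2}4\quad(x\le2\sqrt d),\qquad\Lambda\Big(\zeta+\frac d\zeta\Big)=\frac d2\log\frac{e\zeta^2}d+\frac{d^2}{2\zeta^2}\quad(\zeta\ge\sqrt d).$$
This function is increasing and continuously differentiable, with $\Lambda''\le1/2$ and $\Lambda(x_d)=1/2$. Also $\Lambda(x)<x^2/4$ for $x>2\sqrt d$. It is shown in Section 6.1 that, uniformly in real $x$,
$$|H(x\sqrt{\log n})|\le n^{\Lambda(|x|)+o(1)(1+|x|)} .\tag{4.5}$$

Put $\Psi_p=\max_{x\ge0}\{p\Lambda(x)-(x-B)^2/2\}$. For $p=1$ the function in braces is strictly concave.

* If $B\le\sqrt d$, its maximum is at $x_B=2B$, and $\Psi_1=B^2/2$.
* If $B\ge\sqrt d$, its maximum is at $x_B=B+d/B$, and $\Psi_1=\frac d2\log(eB^2/d)$.

By Stirling's formula, $u_{n,D}=kn^{-1/2+\Psi_1+o(1)}$. Note that $x_B<x_d$ if and only if $B<B_d$.

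Since $S_D$ is permutation invariant, we place the signals in the first $k$ channels and give them independent random signs. Put $M=n^{-1/2}\sum_{i\le k}H(x_i)$. Under this alternative $|EM|^2=u_{n,D}^2+k^2/n$, because $EH_j(b+\xi_1)=b^j/\sqrt{j!}$.

Let $B<B_d$. Then $d\Psi_p/dp=\Lambda(x_B)<1/2$ at $p=1$. By symmetrization and (4.5), for some $p>1$ close to $1$ and some $\delta>0$,
$$E|M-EM|^p\le Ckn^{-p/2}E|H(x_1)|^p\le kn^{-p/2+\Psi_p+o(1)}\le u_{n,D}\,n^{-\delta}.\tag{4.6}$$

In part 1 we may assume that $u_{n,D}$ is bounded. In part 2, the inequality $B+\sqrt{2\kappa}<x_d$ gives $\kappa<d^2/(2B_d^2)<1/4$. In both cases $k\le n^{1/2-\delta'}$ for some $\delta'>0$.

Take $a=t+(\log t)/t$. With probability tending to one, the last $n-k$ observations lie in $[-a,a]$. Since $y_n=t^{-1/3}$, Proposition 4.1 shows that the law of $\sum_{i>k}X(x_i)$ is within $o(1)$ of that of $U'$. The first $k$ observations add an independent shift, which it remains to estimate.

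As $2\sqrt d<\sqrt2$, (4.5) gives $\int_{|x|>a}|H|^2\phi\to0$. So $\int_{-a}^aP^2\phi\ge(1-o(1))\int P^2\phi$ uniformly over $\deg P\le D$. Hence, for any signed measure $\sigma$ with finite moments,
$$\Big\|\int X\,d\sigma\Big\|_a\le(1+o(1))\,n^{-1/2}\Big|\int H\,d\sigma\Big| .$$
Under $P_0$ the shift is therefore negligible, because $E_0|M|\le k\sqrt{(D+1)/n}\to0$.

In part 1, by (4.6), the shift under the alternative is a fixed vector of norm at most $u_{n,D}+o(1)$, plus a vector of norm $o_P(1)$. The Neyman–Pearson lemma for a Gaussian shift gives the lower bound.

In part 2 choose $x'\in(B+\sqrt{2\kappa},x_d)$. With probability tending to one, $|x_i|\le x'\sqrt{\log n}$ for all $i\le k$. Since $x'<x_B$, the expectation of $|M|$ on this event is at most
$$n^{\kappa-(x'-B)^2/2+\Lambda(x')-1/2+o(1)}\to0 .$$
So the shift is negligible under the alternative as well. $\square$

## 5 Upper bounds

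### 5.1 Polynomial approximation

For large $a$ and $|x|\le a$ put
$$s=a(a-|x|),\qquad\rho(x)=e^{(x^2-a^2)/4},\qquad\omega(x)=\frac{\rho(x)}{1+s}.$$
Then $e^{-s/2}\le\rho\le e^{-s/4}$.

**Lemma 5.1.** *There is an even polynomial $R$ of degree at most $a^2/4+Ca^{2/3}$, with all its zeros in $(-a,a)$, such that $R(a)=1$ and $|R|\le\rho$ on $[-a,a]$.*

In Sections 5.1–5.3 we assume $\gamma_n\to\infty$, fix a large $K$ and take $a=t+K/t$. Constants $C$ are absolute, while $C_K$ may depend on $K$. The terms $o(1)$ refer to $n\to\infty$ and are uniform in $v$ and $\psi$.

**Lemma 5.2.** *For every $b\ge0$ there is an even polynomial $p_b$ of degree at most $D$, continuous in $b$ and nondecreasing on $[a,\infty)$, such that for each fixed $J$*
$$|\cosh bx-p_b(x)|\le o(1)\,e^{ba}\omega(x)\quad\text{uniformly in }|x|\le a,\ 0\le b\le Ja .$$

Both lemmas are proved in Section 6.3.

Let $\mu_b$ be the probability measure on $[-a,a]$ with density proportional to $\cosh(bx)\phi(x)$. Write
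$$\frac{d\mu_b}{d\mu_0}=1+f_b=\frac{\cosh bx}{A_b},\qquad A_b=\int\cosh bx\,d\mu_0 .$$
The law of $|x|$ under $\mu_b$ increases stochastically with $b$. For even functions $F$,
$$n\int F\,d\mu_0=2\lambda_n\int_0^{a^2}F\rho^{-2}ds,\qquad\lambda_n\to e^{-K}.\tag{5.1}$$
The event $\mathcal A=\{\max_i|x_i|\le a\}$ satisfies $P_0(\mathcal A^c)\le Ce^{-K}$.

### 5.2 A preliminary test

Put $M_b=\max_{0\le x\le a}e^{bx}/\rho(x)\ge e^{ba}$, and define
$$g(x)=\frac1a\int_0^{2a}\frac{\cosh bx}{M_b}\,db,\qquad\nu(b)=\int gf_b\,d\mu_0 .$$

**Lemma 5.3.** *On $[-a,a]$ one has $g/\rho\asymp a^{-1}+(1+s)^{-1}$ with absolute constants, and $g(a)\ge3/4$. Moreover*
$$\int g|f_b|\,d\mu_0\le C\nu(b)\quad(b\ge0),\qquad|f_b|\le C_K\,n\nu(b)\rho\quad(0\le b\le2a).$$

The proof is in Section 6.4. In particular $\omega\le Cg$ and $g\le C$, and by (5.1) $n\int g^2d\mu_0\le Ce^{-K}$.

Let $q$ be obtained from $g$ by replacing $\cosh bx$ with $p_b(x)$. By Lemma 5.2, $|q-g|\le o(1)g$ on $[-a,a]$, and $q\ge2/3$ outside this interval. Put $\bar q=\int q\,d\mu_0=O(n^{-1/2})$ and
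$$\psi_0=1\Big\{\sum_i(q(x_i)-\bar q)>1/4\Big\}.$$
Chebyshev's inequality, conditionally on $\mathcal A$, gives $E_0\psi_0\le Ce^{-K}$.

The test $\psi_0$ is even in each coordinate, so in studying it we may assume $v_i\ge0$. Call $v$ *near* if
$$\sum_i\nu(v_i)<e^K\quad\text{and}\quad\max_iv_i\le a+\sqrt a .$$

**Proposition 5.1.** *For every $v$, $P_v(\psi_0=0,\ \mathcal A^c)\le Ce^{-K}+o(1)$. If $v$ is not near, then also $P_v(\psi_0=0,\ \mathcal A)\le Ce^{-K}+o(1)$.*

**Proof.** Condition on the set $I=\{i:|x_i|>a\}$. The variables $|x_i|$, $i\notin I$, are then independent and distributed as under $\mu_{v_i}$. Put $\nu_I=\sum_{i\notin I}\nu(v_i)$.

By Lemma 5.3, the sum $\sum_{i\notin I}(q(x_i)-\bar q)$ has mean $(1+o(1))\nu_I$ and variance at most $C(1+\nu_I)$. Each index in $I$ adds at least $0.6$ to the test statistic. So if $\nu_I\ge e^K$, the conditional probability of $\psi_0=0$ is at most $Ce^{-K}$.

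Now let $\nu_I<e^K$ and $I\ne\emptyset$. Write $q=g+(q-g)$ and center both terms under $\mu_0$. The sum over $i\notin I$ of the second term has mean and variance $o(1)$. The sum of the first term is stochastically at least as large as under $\mu_0$, where it has mean zero and variance at most $Ce^{-K}$. Thus the total exceeds $-1/3$ except with probability $Ce^{-K}+o(1)$, and then $\psi_0=1$.

Finally, $P_v(\mathcal A)\le\Phi(-\sqrt a)$ if $\max_iv_i>a+\sqrt a$. $\square$

### 5.3 Proof of Theorem 3.1

**Proposition 5.2.** *For every near $v$ there is an even polynomial $p$ of degree at most $D$ such that $\bar P_v(\cdot\mid\mathcal A)$ is within $o(1)$ of $\tilde\mu^{\otimes n}$, where $d\tilde\mu\propto e^{p}d\mu_0$.*

**Proof.** The measure $\bar P_v(\cdot\mid\mathcal A)$ is the permutation mixture of the measures $\mu_{v_i}$. Their average is $\bar\mu=(1+r)\mu_0$, where now $r=n^{-1}\sum_if_{v_i}$. By Lemma 5.3, $|r|\le C_K\rho$. Since $r$ increases with $|x|$, we also have $r\ge r(0)\ge-1/2$ for large $n$.

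For $b\le a+\sqrt a$ the Lebesgue density of $\mu_b$ is at most $C\sqrt a$, while $\int_{-a}^a\rho\,dx\le8/a$. So the quantity in Lemma 2.1 satisfies
$$\Delta\le\frac2n\sum_i\int f_{v_i}^2d\mu_0=\frac2n\sum_i\int f_{v_i}d\mu_{v_i}\le C_K\sum_i\nu(v_i)\int\rho\,d\mu_{v_i}\le\frac{C_K}{\sqrt a}.$$
We may therefore replace the mixture by $\bar\mu^{\otimes n}$.

Define $\|F\|_*^2=\sup_{[-a,a]}F^2+n\int F^2d\mu_0$. It suffices to find $p$ with $\|p-\log(1+r)\|_*=o(1)$. Indeed, the squared Hellinger distance between $\tilde\mu$ and $\bar\mu$ is then at most
$$C\int(p-\log(1+r))^2(1+r)\,d\mu_0=o(1/n).$$

By (5.1), $\|\omega\|_*\le C$ and $\|e^{-s}\|_*\le C$. Lemma 5.2 approximates $r$ by an even polynomial with error at most
$$o(1)\,\omega\cdot n^{-1}\sum_ie^{v_ia}/A_{v_i}\le o(1)\,(1+r(a))\,\omega=o(1)\,\omega .$$

It remains to approximate $G=r-\log(1+r)$. We have $0\le G\le r^2\le C_K\rho^2$. Since $|r'|\le2a(1+r)$, we also have $|dG/ds|\le2|r|\le C_K$.

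Let $\eta(s)$ equal $1$ on $[0,s_0]$, vanish beyond $s_0+1$, and be linear in between. By (5.1),
$$\|(1-\eta)G\|_*^2\le C_Ke^{-s_0/2}.$$
As a function of $e^{-s}\in[0,1]$, the product $e^s\eta G$ is bounded and Lipschitz, with constants depending only on $K$ and $s_0$. Given $\delta>0$, its Bernstein polynomial of a suitable degree therefore yields
$$\Big|\eta G-\sum_{j=1}^Jc_je^{-js}\Big|\le\delta e^{-s},$$
where $J$ and a bound on the $|c_j|$ depend only on $K,s_0,\delta$.

Finally, $2e^{-ja^2}\cosh(jax)$ differs from $e^{-js}$ by at most $e^{-a^2}=o(n^{-1/2})$. So Lemma 5.2 gives $\|e^{-js}-2e^{-ja^2}p_{ja}\|_*=o(1)$ for $j\le J$. Let $n\to\infty$, then $\delta\to0$, then $s_0\to\infty$. $\square$

Given a test $\psi$, let $\psi_1$ be a $[0,1]$-valued version of its conditional expectation under $\mu_0^{\otimes n}$, given the even power sums of degree at most $D$. Put $\tilde\psi=\max(\psi_0,\psi_1)$. Then
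$$E_0\tilde\psi\le E_0\psi_0+P_0(\mathcal A^c)+P_0(\mathcal A)\int\psi\,d\mu_0^{\otimes n}\le E_0\psi+Ce^{-K}.$$

If $v$ is not near, Proposition 5.1 gives $E_v(1-\tilde\psi)\le Ce^{-K}+o(1)$.

Let $v$ be near. The density of $\tilde\mu^{\otimes n}$ with respect to $\mu_0^{\otimes n}$ is a function of the even power sums. So $\psi$ and $\psi_1$ have the same integral under $\tilde\mu^{\otimes n}$. Since $\tilde\psi$ is invariant under signed permutations, Propositions 5.1 and 5.2 give
$$E_v(1-\tilde\psi)\le Ce^{-K}+o(1)+P_v(\mathcal A)\,\bar E_v(1-\psi_1\mid\mathcal A)\le Ce^{-K}+o(1)+\bar E_v(1-\psi).$$
Letting $K=K_n\to\infty$ sufficiently slowly completes the proof. $\square$

### 5.4 Upper bounds of Theorem 3.2

The "if" statement of part 1 follows from Corollary 3.1. It remains to show that moment tests have some power when $\gamma_n\ge2\gamma>0$ along a subsequence. We use $r$ and $Q$ from Section 4.2, and Lemma 5.1 with $a=t$.

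Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m=\lceil\gamma t/2\rceil$, and put
$$p(x)=R(x)\big(m^{-2}\mathsf T_m'(x/t)\big)^2 .$$
This polynomial is even, and by (4.1) its degree is at most $D$. It is at least $1$ for $|x|\ge t$. Since $|\mathsf T_m'(\cos\theta)|\le\min(m^2,m/|\sin\theta|)$, we have $|p|\le\rho\min(1,C/s)$ on $[-t,t]$. Hence $n\int_{-t}^tp^2\phi\le C$.

For $\theta\in[0,1]$ put
$$\Delta_j(\theta)=\iint\big[1-\cos\theta(p(x)-p(x'))\big](1+jr(x))(1+jr(x'))\,\phi(x)\phi(x')\,dx\,dx',\qquad j=0,1 .$$
The characteristic function of $\sum_ip(x_i)$ has squared modulus $(1-\Delta_0)^n$ under $P_0$ and $(1-\Delta_1)^n$ under $Q$. Since $n\Phi(-t)\le1$, we have $n\Delta_0\le C$.

Next use the inequality
$$(1+r(x))(1+r(x'))\ge(1-h)^2+(1-h)(r(x)+h),$$
keeping the last term only for $x\ge t$, $|x'|\le1$. On this set $r(x)+h\ge C^{-1}$ and $p(x)-p(x')\ge1/2$, and the set has Gaussian measure at least $1/(Cn)$. Averaging over $\theta$ produces $\theta_n\in[0,1]$ with
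$$n\Delta_1(\theta_n)\ge n\Delta_0(\theta_n)+C^{-1}.$$

So the laws of $\sum_ip(x_i)$ under $P_0$ and $Q$ remain a positive distance apart. This statistic has the same law under all $v\in V$, and that law is within $o(1)$ of its law under $Q$. Hence there are moment tests whose sum of errors over $V$ stays below $1$ by a fixed amount. Passing to a finite grid of levels, we conclude that $\beta_{n,D}\to1-\alpha$ fails for some $\alpha$. $\square$

### 5.5 Upper bounds of Theorem 3.3

We use the notation of Section 4.3. The statistics below are even in each coordinate, so their law is the same for all $v\in V$.

*Part 1.* Let $P$ be the multiple of $\sum_{1\le j\le D/2}b^{2j}H_{2j}/\sqrt{(2j)!}$ with $\int P^2\phi=1$ and positive coefficients. By hypercontractivity [9, Chapter 5], $\|P\|_{L^{2+\delta}(\phi)}\le(1+\delta)^{D/2}$. Since $d<1/2$, the Lyapunov ratio $n^{-\delta/2}(1+\delta)^{D(2+\delta)/2}$ tends to zero for small $\delta$. So $n^{-1/2}\sum_iP(x_i)$ is asymptotically standard normal under $P_0$.

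Under the alternative, the signal channels contribute $u_{n,D}+o_P(1+u_{n,D})$, by (4.6). The other channels contribute a centered variable of variance at most $1$. If $u_{n,D}$ is bounded, then $k=o(n)$ and this variable is asymptotically standard normal. The test with threshold $z_\alpha+o(1)$ therefore attains the stated error.

*Part 2.* Let $D'$ be the largest even integer not exceeding $D$. Reject when $n^{-1/2}\sum_iH_{D'}(x_i)>\alpha^{-1/2}$. This test has level at most $\alpha$, and the channels without signal contribute $O_P(1)$.

The polynomial $H_{D'}$ is positive and increasing in $|x|$ for $|x|\ge2\sqrt D$. By the Plancherel–Rotach formula [12, Theorem 8.22.9],
$$H_{D'}(x\sqrt{\log n})=n^{\Lambda(x)+o(1)}\quad\text{for fixed }x>2\sqrt d .$$
Put $f(x)=\kappa-(x-B)^2/2+\Lambda(x)$ and $x'=\min(x_B,B+\sqrt{2\kappa})$. Then $x_d\le x'\le x_B$, and the assumption $B+\sqrt{2\kappa}>x_d$ gives
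$$f(x')>\max\{1/2,\ f(2\sqrt d)\}.$$

Fix a small $\delta>0$. With probability tending to one, at least $n^{\kappa-(x'-B)^2/2-o(1)}$ signal channels have $|x_i|\ge(x'-\delta)\sqrt{\log n}$. Together they add at least $n^{f(x')-C\delta}$ to the sum. By (4.5), the negative terms from the signal channels have expected total size at most $n^{f(2\sqrt d)+o(1)}$. So the statistic tends to infinity in probability. $\square$

## 6 Appendix

### 6.1 Proof of Lemma 4.1 and of (4.5)

We use the classical device of dividing out the Szegő function of the weight; see [11, 12]. Put $N=c^2/4$, $x=\frac c2(\zeta+\zeta^{-1})$ and
$$f(\zeta)=\zeta^DP(x)e^{-N\zeta^2/2}.$$
This function is entire, and $|f|^2=e^NP(x)^2e^{-x^2/2}$ on the unit circle. For $\zeta=e^{-w}$ we have $x=c\cosh w$ and
$$P(x)e^{-x^2/4}=f(\zeta)\exp\Big(-\frac N2+(D-N)w-\frac N2(\sinh2w-2w)\Big).\tag{6.1}$$

The function $F(\zeta)=f(\zeta)\sqrt{1-\zeta^2}$ has squared Hardy norm
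$$\|F\|^2=\frac{2e^N}{\pi c}\int_{-c}^cP^2e^{-x^2/2}dx,$$
and $|F(\zeta)|\le\|F\|(1-|\zeta|^2)^{-1/2}$ in the unit disc. Hence, for $|w|=2\eta$ and $\Re w>0$, the modulus of (6.1) is at most
$$C\,(c\,\eta\,\Re w)^{-1/2}\exp(2D_c\eta+Cc^2\eta^3)\Big(\int_{-c}^cP^2\phi\Big)^{1/2}.$$
The left side of (6.1) is an even entire function of $w$. Apply Cauchy's formula on the circle $|w|=2\eta$; the singularity $|\Re w|^{-1/2}$ is integrable there. This proves the lemma.

For (4.5) take $c=2\sqrt D$ and $P=H_j$, $j\le D$. Cramér's inequality $|H_j(x)|e^{-x^2/4}\le2$ holds on the real line. With the maximum principle for $f$ and (6.1), it gives
$$|H_j(x)|\le2\exp\big(x^2/4-\tfrac D2(\sinh2w-2w)\big)\quad\text{for }|x|=2\sqrt D\cosh w,\ w>0 .$$
These two bounds say that $|H_j(x\sqrt{\log n})|\le2n^{\Lambda(|x|)}$, where $\Lambda$ is computed with $D/\log n$ in place of $d$. Finally, $0\le\partial\Lambda/\partial d\le C(1+|x|)$. $\square$

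### 6.2 Proof of Proposition 4.1

Call $[-c_0,c_0]$ the *core* and $\{c_0<|x|\le a\}$ the *shell*. Note that $D\le(\frac12+o(1))\log n$.

*Step 1: the core.* Let $\mu$ be the normal law conditioned on the core. Its density lies between $t^{-1}$ and $1$. We claim that a sum of $N$ independent copies of $X$ under $\mu$, where $n/2\le N\le2n$, is within $o(1)$ of the Gaussian vector with the same covariance.

Choose $X$ orthonormal in $L^2(\mu)$, and put $\hat f(\theta)=\int e^{i\theta\cdot X}d\mu$. We use the inequalities of Nikolskii, Markov and Remez [2]. The first gives $|X|\le t^C$ on the core. So, for a large constant $C_1$ and $|\theta|\le t^{-C_1}\sqrt N$,
$$\big|\hat f(\theta/\sqrt N)^N-e^{-|\theta|^2/2}\big|\le t^CN^{-1/2}|\theta|^3e^{-|\theta|^2/4}.\tag{6.2}$$

Let $P=\theta\cdot X$, and let $M$ be the maximum of $|P'|$ on the core. Since $P$ has mean zero, $M\ge|\theta|/(2c_0)$. By Markov's inequality, $M/2\le|P'|\le M$ on an interval of length $c_0/(2D^2)$. So the law of $P$ dominates $t^{-C}$ times the uniform law on an interval of length at least $|\theta|/(8D^2)$. This gives
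$$|\hat f(\theta)|\le1-t^{-C}\quad\text{for }|\theta|\ge t^{-C_1}.$$

For $M\ge1$, Remez's inequality shows that the part of the core where $|P'|\le\sqrt M$ has length at most $8c_0M^{-1/(2D)}$. The rest splits into $O(D)$ intervals on which $P'$ and $\phi$ are monotone. Integration by parts on each of them gives $O(M^{-1/2})$. Thus
$$|\hat f(\theta)|\le t^C|\theta|^{-1/(2D)},\qquad\int|\hat f|^{4D^2}d\theta\le\exp(t^C).$$

It follows that the integral of $|\hat f(\theta/\sqrt N)|^{2N}$ outside the range of (6.2) is at most $\exp(-nt^{-C})$. The same holds for $e^{-|\theta|^2}$. By Plancherel's theorem, the squared $L^2$-distance between the density of the normalized sum and the standard Gaussian density is at most $t^Cn^{-1}(2\pi)^{-D/2}$.

The ball of radius $2\sqrt D$ has Gaussian measure $1-o(1)$ and volume at most $(8\pi e)^{D/2}$. The $L^1$-distance on this ball is therefore at most $(t^C(4e)^{D/2}/n)^{1/2}$. This tends to zero, because $(4e)^{D/2}\le n^{0.6}$ for large $n$. The claim follows.

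*Step 2: Poissonization.* The shell has probability $o(1)$, and $\Phi(-a)=O(t/n)$. By the Poisson approximation to the binomial law and the condition $n'=n+o(\sqrt n)$, the shell observations are within $o(1)$ of a Poisson process with intensity $n\phi$.

The number of core observations is $(1+O_P(n^{-1/2}))\,n\int_{-c_0}^{c_0}\phi$. By Step 1, given the shell, their sum is within $o_P(1)$ of $N(0,\Sigma_{c_0})$.

For $c_0\le c\le a$, let $\Gamma_c$ be centered Gaussian with covariance $n\int_{-c}^cZZ^T\phi$. Let $\Pi_c$ be an independent compensated Poisson sum of $Z$ over $c<|x|\le a$. After subtraction of $n\int_{-a}^aZ\phi$, the vector $(U,Y)$ is within $o(1)$ of $\Gamma_{c_0}+\Pi_{c_0}$, and $(U',Y')$ becomes $\Gamma_a$.

*Step 3: Lindeberg's replacement, from the core outwards.* Absorb the subtracted mean into $F$. Put $f(u,y)=F(u)e^{iy}$ and $f_c(z)=Ef(z+\Gamma_c)$.

Write $\Gamma_c=(U_c,\ \ell\cdot U_c+Y_c^\perp)$ with $Y_c^\perp$ independent of $U_c$. Then $\ell^T\Sigma_c\ell\le n\int G^2\phi\le1$, and
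$$f_c(u,y)=e^{i(y-\ell\cdot u)}\,Ee^{iY_c^\perp}\cdot E\tilde F(u+U_c),\qquad\tilde F(u)=F(u)e^{i\ell\cdot u}.$$
Differentiating the Gaussian density shows that the third derivative of $f_c$ in the direction $Z=(X,G)$ is at most $C(\|X\|_c+|G|)^3$, with $C$ absolute.

Comparing the Gaussian and Poisson generators, we find
$$\frac d{dc}Ef(\Gamma_c+\Pi_c)=-n\phi(c)\sum_{x=\pm c}E\Big[f_c(\Pi_c+Z(x))-\big(1+\partial_{Z(x)}+\tfrac12\partial_{Z(x)}^2\big)f_c(\Pi_c)\Big].$$
The total change between $c_0$ and $a$ is thus at most
$$Cn\int|G|^3\phi+C\int_{c_0}^a\max_\pm\|X(\pm c)\|_c^3\,n\phi(c)\,dc .$$
The first term is at most $C\sup|G|$.

In the second term put $s=t(t-c)\ge K$. For $s\ge0$ we have
$$n\phi(c)\ge te^{s/2},\qquad t/c\le1+s,\qquad D_c+c^{2/3}\le ty_n(1+s).$$
By (4.2), the integrand is at most $Cty_n^3(1+s)^{9/2}e^{-s/4}$. For $-\log t\le s\le0$ it is at most $Cty_n^3e^{-s/2}$. Integrating with $|dc|=ds/t$ gives $Cy_n^3(e^{-K/5}+e^{-K/2})$. $\square$

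### 6.3 Proof of Lemmas 5.1 and 5.2

The largest zero of $H_N$ is $2\sqrt N-O(N^{-1/6})$ [12, §6.32]. The successive maxima of $|H_N(x)|e^{-x^2/4}$ increase on $x\ge0$ [12, §7.6]. So the global maximum is attained at a point $x^*$ to the right of all zeros.

Choose an even $N\le a^2/4+Ca^{2/3}$ with $x^*\ge a$, and put $R(x)=H_N(x^*x/a)/H_N(x^*)$. On $[-a,a]$ we have $|R|\le\rho^{(x^*/a)^2}\le\rho$. This proves Lemma 5.1.

Let $m$ be the largest even integer with $N+m\le D$. By (4.1), $m/a\to\infty$. Put $\Omega(x)=R(x)\mathsf T_m(x/a)$. Let $P$ be the polynomial of degree less than $N+m$ that interpolates $e^{bx}$ at the zeros of $\Omega$, counted with multiplicity.

Put $\sigma=a+1/a$. Since $e^{bz}$ is bounded for $\Re z\le\sigma$, Hermite's remainder formula can be written as
$$e^{bx}-P(x)=\frac{\Omega(x)}{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\frac{e^{bz}\,dz}{\Omega(z)(z-x)},\qquad|x|\le a .$$
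All zeros of $\Omega$ lie in $(-a,a)$, and for large $n$ at least two lie in $[a-1/a,a]$. Hence
$$|\Omega(\sigma+iw)|\ge\Omega(\sigma)(1+a^2w^2/4).$$
Also $\Omega(\sigma)\ge\mathsf T_m(1+a^{-2})\ge\frac12e^{m/a}$, while $|z-x|\ge(1+s)/a$ and $|\Omega(x)|\le\rho(x)$. For $b\le Ja$ we obtain
$$|e^{bx}-P(x)|\le2e^{J-m/a}e^{ba}\omega(x).$$

The even part $p_b$ of $P$ therefore has the required accuracy. As a polynomial in $u=x^2$, it interpolates $\cosh(b\sqrt u)$ at the squares of the positive zeros of $\Omega$. All derivatives of $\cosh(b\sqrt u)$ are nonnegative for $u\ge0$. So Newton's interpolation formula has nonnegative coefficients, and $p_b$ is nondecreasing on $[a,\infty)$. $\square$

### 6.4 Proof of Lemma 5.3

For $b\le a/2$,
$$M_b=e^{b^2+a^2/4},\qquad e^{b|x|}/M_b=\rho\,e^{-(b-|x|/2)^2}.$$
For $b\ge a/2$,
$$M_b=e^{ba},\qquad e^{b|x|}/M_b=\rho\,e^{-s^2/(4a^2)}e^{-(b/a-1/2)s}.$$
Integration in $b$ gives $g(a)\ge3/4$ and
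$$\frac g\rho\asymp\frac1a+\frac{e^{-s^2/(4a^2)}}{1+s}\asymp\frac1a+\frac1{1+s}.$$

Put $g_*=e^{-a^2/4}/a$ and $\bar g=\int g\,d\mu_0$. Then $\bar g\le Cg_*$ and $g(x)\ge C^{-1}g_*e^{x^2/4}$. So there is an absolute constant $b_0$ such that, for large $n$, $\int g\,d\mu_{b_0}\ge2\bar g$.

*The case $b\le b_0$.* Both $g$ and $\cosh bx$ are power series in $x^2$ with nonnegative coefficients. Any two even powers of $x$ have nonnegative covariance under $\mu_0$. Keeping only the quadratic terms, we get
$$\nu(b)\ge C^{-1}b^2g''(0)\ge C^{-1}b^2g_* .$$
On the other hand, $|f_b|\le Cb^2e^{(b_0+1)|x|}$. This gives $\int g|f_b|\,d\mu_0\le Cb^2g_*$ and $|f_b|\le Cb^2e^{a^2/4}\rho$. Since $e^{a^2/4}\le C_Kng_*$, both inequalities of the lemma follow.

*The case $b\ge b_0$.* By stochastic monotonicity, $\nu(b)\ge\frac12\int g\,d\mu_b\ge\bar g$. Hence
$$\int g|f_b|\,d\mu_0\le\int g\,d\mu_b+\bar g\le3\nu(b).$$

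Next, $1+f_b\le(M_b/A_b)\rho$. Integrating this inequality against $\mu_0$ gives $1\le C(M_b/A_b)e^{-a^2/4}\le C(M_b/A_b)\rho$. Thus $|f_b|\le C(M_b/A_b)\rho$.

Finally, by (5.1), for $b\le2a$
$$n\int g\,d\mu_b\ge\frac{\lambda_n}{A_b}\int_0^{a^2}\frac g\rho\cdot\frac{e^{b|x|}}\rho\,ds\ge\frac{\lambda_nM_b}{CA_b}.$$
For the last step, if $b\le a/2$, integrate over the range $\big||x|-2b\big|\le1$, where $g/\rho\ge1/(Ca)$. If $a/2\le b\le2a$, integrate over $s\le1$. Together these bounds give $|f_b|\le C_Kn\nu(b)\rho$. $\square$
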